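\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Reduced Rank Tests and Pathological Periods of Networked Sampled-data Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks of $N$ identical linear systems with sampled control and transmission channels are considered. The controllability criterion of Yang, Wang and Wang is improved in two ways. First, a necessary and sufficient test is given for every topology and period. It uses no Jordan chains, and the size of its matrices is bounded in terms of the node dimensions and the number of driver nodes. Second, all periods are decided at once for almost all edge weights, provided that every node has a self-ring and is accessible from a driver, and that $N$ exceeds the rank of the total input matrix. If such a graph is strongly connected and has at least two drivers, only the real eigenvalues of the topology matrix add pathological periods to those forced by the node system. For controllable nodes and under the same bound on $N$, the periods that can be removed by designing the topology and the inner couplings are determined exactly. Finally, the positive zero set of any real exponential polynomial is shown to be the pathological set of a chain with self-rings.
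\end{abstract}

\section{Introduction}
Whether controllability survives sampling is one of the oldest questions of digital control. For a single linear time-invariant (LTI) system, Kalman, Ho and Narendra showed that it can be lost only on finitely many arithmetic progressions of periods, which are read from the spectrum of the state matrix \cite{khn,chen}.

For networks of multi-dimensional nodes, controllability is delicate even without sampling. Transfer-matrix conditions were obtained in \cite{zhou}, matrix-equation conditions in \cite{wang}, and a criterion based on generalized Jordan chains in \cite{hao}. Polynomial methods for networks are developed in \cite{fh}. In \cite{xue}, modes that no topology can move were identified as an obstruction. Controllability for almost all edge weights, with the node system held fixed, was studied in \cite{zhang}.

Yang, Wang and Wang \cite{yang} considered networks in which the transmission channels are sampled as well. Their main result, Theorem 1 of \cite{yang}, decides controllability at a given period by assembling the eigenvectors of the whole network from Jordan chains. They showed by an example that a network can be controllable at a period that is pathological for its nodes, and they left non-pathological sampling conditions for networks to future work. Further criteria cover multilayer networks \cite{multi}, heterogeneous networks \cite{hetero}, and nodes of different dimensions \cite{li}. To our knowledge, these works do not determine the set of all pathological periods of a general network, or the part of it that a design can remove.

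This paper addresses these questions in the model of \cite{yang}, with $N$ nodes, $d$ drivers, and $m$ outputs per node. Its contributions are as follows.
\begin{itemize}
\item[(1)] With no assumption on the topology, the test on vectors of the whole network is replaced by a rank test with $dm$ rows. Modes that no topology can move are treated separately, also by a test whose size is bounded independently of $N$ (Theorem \ref{t1}).
\item[(2)] The entire pathological set is expressed through systems of one or two nodes (Theorem \ref{t2}). This holds for almost all weights on any graph with all self-rings and all nodes accessible from the drivers, when $N$ exceeds the rank of the total input matrix. A multi-rate version is also given.
\item[(3)] For controllable nodes and the same range of $N$, the periods that no design can remove form an explicit set. On an even cycle with self-rings and two drivers, one design removes all other periods simultaneously (Theorem \ref{t4}). One driver is not enough in general (Example \ref{e2}).
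\item[(4)] Any positive zero set of a real exponential polynomial occurs as a pathological set (Theorem \ref{t3}). Hence the arithmetic description known for single systems does not extend to all networks.
\end{itemize}

Section II fixes the model, and Section III proves the two main theorems. Sections IV, V and VI treat special topologies, generic inner couplings, and multi-rate sampling. Section VII concludes.

\section{Preliminaries and Model Formulation}
\subsection{Notations and Definitions}
The spectrum of $M$ is $\sigma(M)$, and $\otimes$ is the Kronecker product. Eigenvectors are row vectors unless stated otherwise. ``Almost every'' refers to Lebesgue measure.

Let $(M,L)$ be a real or complex pair of order $k$. A number $z$ is an \emph{uncontrollable mode} if $\xi M=z\xi$ and $\xi L=0$ for some $\xi\ne0$. The pair is \emph{reachable} if it has no such mode. This is also the condition for controllability in continuous time. As in \cite{yang}, a discrete-time pair is \emph{controllable} if every state can be steered to zero. By \cite[Lemma 4]{yang} and its proof, this is equivalent to the absence of nonzero uncontrollable modes, and also to
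\begin{equation}\label{kal}
\rank\mathcal{C}=\rank[\mathcal{C},M^k],\quad \mathcal{C}=[L,ML,\dots,M^{k-1}L].
\end{equation}

Two standard dimension principles will be used.

(D1) If a complex constructible set maps to a variety of dimension $a$ with fibers of dimension at most $b$, then all its projections have dimension at most $a+b$. A constructible subset of $\C^q$ of dimension less than $q$ lies in the zero set of a nonzero polynomial, so it meets $\R^q$ in a null set.

(D2) Sets defined by first-order formulas in real polynomials and in analytic functions restricted to compact intervals are definable in the o-minimal structure $\R_{\rm an}$ \cite{vdd1}. If such a set projects to $\R^a$ with finite fibers, then all its projections have dimension at most $a$. A definable subset of $\R^q$ of dimension less than $q$ is null \cite{vdd2}.

\subsection{Control Sampling of Single Systems}
For a period $h>0$, put
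$$E=e^{Ah},\quad \Gamma=\int_0^he^{A\tau}d\tau,\quad \cB=\Gamma B.$$
If $(A,B)$ is controllable and no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm{i}/h$, then $(E,\cB)$ is reachable \cite{khn,chen}. Only countably many periods violate this eigenvalue condition.

\subsection{Model of Networked Sampled-data Systems}
For $kh\le t<(k+1)h$, node $i\in\{1,\dots,N\}$ obeys
$$\dot x_i(t)=Ax_i(t)+\sum_{j=1}^Nw_{ij}HCx_j(kh)+\delta_iBu_i(kh),$$
where $A\in\R^{n\times n}$, $0\ne B\in\R^{n\times p}$, $H\in\R^{n\times m}$ and $C\in\R^{m\times n}$. The entry $w_{ij}$ of the real matrix $W$ is the weight of the edge $j\to i$. The $d\ge1$ \emph{drivers} have $\delta_i=1$, and the other nodes have $\delta_i=0$. Let $D=[D_1,\dots,D_d]$ collect the unit columns of the drivers. With $\cH=\Gamma HC$, the sampled network is the pair
\begin{equation}\label{sys}
\Phi_s=I_N\otimes E+W\otimes\cH,\qquad \Psi_s=D\otimes\cB.
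\end{equation}
The unsampled network is $\Phi=I_N\otimes A+W\otimes HC$, $\Psi=D\otimes B$. For $\lambda\in\C$, put
\begin{equation}\label{El}
E_\lambda=E+\lambda\cH=I+\Gamma(A+\lambda HC).
\end{equation}
Triangularizing $W$ gives $\sigma(\Phi_s)=\bigcup_{\lambda\in\sigma(W)}\sigma(E_\lambda)$.

\begin{definition}
The \emph{pathological set} $\cP$ consists of all $h>0$ for which (\ref{sys}) is uncontrollable, whether or not $(\Phi,\Psi)$ is controllable.
\end{definition}

\begin{definition}[after \cite{xue}]
A number $z$ is an \emph{invariant mode} at the period $h$ if $z\in\sigma(E_\lambda)$ for all $\lambda\in\C$.
\end{definition}

Invariant modes lie in $\sigma(E)$. Any other $z$ belongs to $\sigma(E_\lambda)$ for only finitely many $\lambda$, since $\det(zI-E_\lambda)$ is then a nonzero polynomial in $\lambda$.

\section{Main Results}
Theorem \ref{t1} concerns one period and an arbitrary topology. Theorem \ref{t2} concerns all periods and generic weights.

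\subsection{A Reduced Rank Test}
The first lemma is \cite[Lemma 5]{xue}, extended by a limit argument to all $W$.

\begin{lemma}\label{l1}
If $N>d\rank B$, every invariant mode is an uncontrollable mode of (\ref{sys}).
\end{lemma}
\begin{IEEEproof}
For diagonalizable $W$, the matrix $\Phi_s$ is similar to a direct sum of $N$ matrices $E_\lambda$, so $\rank(zI-\Phi_s)\le Nn-N$. This is a closed condition on $W$, so it holds for all $W$. Finally, $\rank\Psi_s<N$.
\end{IEEEproof}

The topology enters the test through one $d\times d$ polynomial matrix. Consider
$$\pi:\C[t]^d\to\C^N,\qquad \pi(g)=\sum_{j=1}^dg_j(W)D_j.$$
Its kernel is a free $\C[t]$-module of rank $d$. Let the columns of $P(t)$ be a column-reduced basis of it, with degrees $k_1,\dots,k_d$. Column-reduced means that the leading coefficients of the columns form a nonsingular matrix. Such a basis is obtained from the linear dependences among the vectors $W^kD_j$ \cite[Ch.~6]{kailath}. For $\kappa\in\C$, define
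$$Q_\kappa(t)=P(\kappa+1/t)\diag\{t^{k_1},\dots,t^{k_d}\}=\sum_{k\ge0}Q^{(k)}t^k.$$
This is a polynomial matrix, and $Q^{(0)}$ is nonsingular. It depends on neither $h$ nor the node system.

If $z$ is not an invariant mode, choose any $\kappa$ with $z\notin\sigma(E_\kappa)$ and put
$$G=C(zI-E_\kappa)^{-1}\Gamma H,\qquad F=C(zI-E_\kappa)^{-1}\cB.$$
Write $Q_\kappa(G)=\sum_kQ^{(k)}\otimes G^k$.

\begin{theorem}\label{t1}
System (\ref{sys}) is controllable if and only if the following three conditions hold.

(1) $E_\lambda$ is nilpotent for every uncontrollable mode $\lambda$ of $(W,D)$.

(2) For every nonzero $z\in\sigma(\Phi_s)$ that is not an invariant mode,
\begin{equation}\label{test}
\rank\,[\,Q_\kappa(G),\ I_d\otimes F\,]=dm.
\end{equation}

(3) Either there is no nonzero invariant mode, or $N\le d\rank B$ and $[zI-\Phi_s,\Psi_s]$ has full row rank at each nonzero invariant mode $z$. In the latter case this matrix has at most $dpn$ rows.
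\end{theorem}

\begin{IEEEproof}
By Lemma \ref{l1}, condition (3) says exactly that no nonzero invariant mode is uncontrollable. If condition (1) fails, there are nonzero $v,\xi,z$ with $vW=\lambda v$, $vD=0$ and $\xi E_\lambda=z\xi$. Then $v\otimes\xi$ shows that (\ref{sys}) is uncontrollable.

Now assume condition (1), and let $z\ne0$ be non-invariant. It suffices to show that the left kernels of $[zI-\Phi_s,\Psi_s]$ and of the matrix in (\ref{test}) have the same dimension.

\emph{Step 1: reduction to a reachable topology.} Put $(W,D)$ in Kalman form, with reachable part $(W_c,D_c)$ and remaining diagonal block $W_u$. By condition (1), $I\otimes E+W_u\otimes\cH$ is nilpotent. The corresponding diagonal block of $zI-\Phi_s$ is therefore invertible, and replacing $(W,D)$ by $(W_c,D_c)$ preserves the dimension of the left kernel. It also preserves $P$. So assume that $\pi$ is onto.

\emph{Step 2: reduction to the outputs.} Put $R=zI-E_\kappa$ and $W'=W-\kappa I$. The equation $\eta\Phi_s=z\eta$ reads
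$$\eta(I\otimes R)=\eta(W'\otimes\Gamma H)(I\otimes C).$$
The maps $\zeta=\eta(W'\otimes\Gamma H)$ and $\eta=\zeta(I\otimes CR^{-1})$ are mutually inverse between its solutions and those of
\begin{equation}\label{zeta}
\zeta=\zeta(W'\otimes G).
\end{equation}
Under this correspondence, $\eta\Psi_s=\zeta(D\otimes F)$.

\emph{Step 3: reduction to the drivers.} Split $\C^{1\times m}=\mathcal U\oplus\mathcal U_0$ into invariant subspaces on which right multiplication by $G$ is invertible and nilpotent, respectively. On $\mathcal U$, put $\Lambda=\kappa I+G^{-1}$.

Identify $\zeta$ with the linear map $\phi(x)=\zeta(x\otimes I_m)$ on $\C^N$. Then (\ref{zeta}) becomes $\phi(x)=\phi(W'x)G$. Iterating $m$ times shows that $\phi$ takes values in $\mathcal U$. Thus (\ref{zeta}) is equivalent to
\begin{equation}\label{hom}
\phi:\C^N\to\mathcal U,\qquad\phi(Wx)=\phi(x)\Lambda.
\end{equation}
Put $y_i=\phi(D_i)$. Then $\phi(\pi(g))=\sum_iy_ig_i(\Lambda)$, so $y=[y_1,\dots,y_d]$ determines $\phi$. Conversely, for $y\in\mathcal U^d$ this formula defines a solution of (\ref{hom}) exactly when its right side vanishes on $\ker\pi$, that is,
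$$\sum_iy_iP_{ij}(\Lambda)=0,\qquad j=1,\dots,d.$$
Multiplying the $j$th equation by $G^{k_j}$, which is invertible on $\mathcal U$, turns this system into $yQ_\kappa(G)=0$.

The matrix $Q_\kappa(G)$ preserves both $\mathcal U^d$ and $\mathcal U_0^d$. It has the form $(Q^{(0)}\otimes I)(I+Z(I\otimes G))$, where $Z$ commutes with $I\otimes G$. Hence it is invertible on $\mathcal U_0^d$, and every solution of $yQ_\kappa(G)=0$ lies in $\mathcal U^d$.

Consequently, $\eta\mapsto y$ is an isomorphism from the left kernel of $zI-\Phi_s$ onto that of $Q_\kappa(G)$. Since $\eta\Psi_s=y(I_d\otimes F)$, the claim follows.
\end{IEEEproof}

\begin{remark}
Theorem 1 of \cite{yang} uses vectors of length $Nn$, built from the Jordan chains of $W$ and the generalized Jordan chains of each $E_\lambda$. The matrix in (\ref{test}) has size $dm\times d(m+p)$, and $N$ affects only the degree of $Q_\kappa$. The eigenvalues of $W$ serve only to list the candidates $z$ and to check condition (1). Step 2 is the familiar transfer-matrix reduction \cite{zhou,wang}. The dependence of the size on $N$ is removed in Step 3, which uses a polynomial model in the sense of \cite{fh}.
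\end{remark}

\begin{example}
Take the chain $w_{21}=w_{32}=1$ with driver $1$, $B=I_2$, and
$$A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad HC=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
Every $E_\lambda$ is lower triangular with last diagonal entry $e^h$, so $e^h$ is an invariant mode. As $N=3>d\rank B$, condition (3) fails for every $h$. One can also see directly that columns $2,4,6$ of $e^hI-\Phi_s$ vanish, while $\rank\Psi_s=2$. This system is reported as controllable in \cite[Example 1]{yang}, where the Jordan chains are stopped after two vectors.
\end{example}

\subsection{The Set of All Pathological Periods}
Fix a directed graph and its drivers. Node $j$ is an \emph{ancestor} of node $i$ if $j=i$ or there is a path from $j$ to $i$. The following assumption is made in this subsection.

\emph{(G) Every node has a self-ring and has a driver among its ancestors.}

Let $\cW\cong\R^q$ be the space of weight matrices on the graph, where $q$ counts the edges, self-rings included. For a driver $a$, let $S_a$ be the possibly empty set of nodes whose only driver ancestor is $a$. Let $W_a$ be the principal submatrix of $W$ on $S_a$. By (G), no edge enters $S_a$ from outside. So the eigenvectors of $W_a$, extended by zeros, are the eigenvectors of $W$ supported in $S_a$.

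Call $\{\lambda,\mu\}$ a \emph{critical pair} if $\lambda$ and $\mu$ are distinct eigenvalues of the same $W_a$, and they are both real or are complex conjugates.

Next, define sets of periods that involve one or two nodes. Let $\cP(\lambda)$ and $\cP(\lambda,\mu)$ consist of the periods at which, respectively,
$$(E_\lambda,\cB)\quad\text{and}\quad\left(\begin{bmatrix}E_\lambda&0\\0&E_\mu\end{bmatrix},\begin{bmatrix}\cB\\\cB\end{bmatrix}\right)$$
are uncontrollable. For the pair $(E_\lambda,\cB)$, the two matrices in (\ref{kal}) are polynomial in $\lambda$. Let $X(h)$ be the finite set of $\lambda\in\C$ at which either has less than its maximal rank. The pair is controllable for all $\lambda\notin X(h)$ or for none of them.

\begin{definition}
The set $\cP_0$ consists of the periods at which there is a nonzero invariant mode, or at which $(E_\lambda,\cB)$ is uncontrollable for all $\lambda\notin X(h)$. It depends only on $(A,B,H,C)$.
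\end{definition}

Two lemmas describe the eigenvalues and the eigenvectors of a generic $W$.

\begin{lemma}\label{l2}
Under (G), almost every $W\in\cW$ has $N$ distinct eigenvalues and satisfies the following for all $h>0$.

(a) $X(h)\cap\sigma(W)$ is empty or consists of one real number.

(b) If $z$ is not an invariant mode, then $z\in\sigma(E_\lambda)$ for at most two $\lambda\in\sigma(W)$. If there are two, they are both real or are conjugate.
\end{lemma}

\begin{IEEEproof}
By countable additivity, it suffices to treat $h$ in a compact interval, so (D2) applies. Say that $\lambda,\mu,\dots$ \emph{meet} if, for some $h$, the matrices $E_\lambda,E_\mu,\dots$ share a non-invariant eigenvalue. Consider the following definable sets, with real dimensions in the last column.
\begin{center}
\begin{tabular}{llc}
Condition & Space & $\dim\le$\\\hline
$\lambda\in X(h)$ for some $h$ & $\C$ & 1\\
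$\lambda,\mu\in X(h)$ for some $h$ & $\R^2$ & 1\\
$\lambda,\mu,\nu$ meet & $\R^3$ & 2\\
$\lambda,\mu$ meet & $\R\times\C$ & 2\\
$\lambda,\mu$ meet & $\C^2$ & 3
\end{tabular}
\end{center}
The first two bounds hold because each $X(h)$ is finite. For the other three, fix $(h,\lambda)$. There are at most $n$ choices of the shared eigenvalue $z$, and each non-invariant $z$ allows finitely many $\mu$ and $\nu$. So the dimension is at most that of $(h,\lambda)$. All five sets are therefore null in their spaces.

Suppose $W$ has distinct eigenvalues and violates (a) or (b). Then some of its eigenvalues, no two equal or conjugate, form a point of one of these sets. Parametrize the real monic polynomials of degree $N$ by their real roots and by one root of each conjugate pair. This gives finitely many smooth maps $\R^j\times\C^k\to\R^N$ with $j+2k=N$. The offending root lists form a null set by Fubini's theorem, and so do their images. The polynomials with a repeated root also form a null set.

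Finally, the map from $W\in\cW$ to its characteristic polynomial is a polynomial map. By (G), $\cW$ contains a diagonal matrix with distinct entries, and there the Jacobian has rank $N$. The map is thus a submersion almost everywhere, and preimages of null sets are null.
\end{IEEEproof}

\begin{lemma}\label{l3}
Under (G), almost every $W\in\cW$ has the following properties.

(a) Every eigenvector $v$ satisfies $vD\ne0$.

(b) If $v,v'$ are eigenvectors for distinct eigenvalues and $vD,v'D$ are linearly dependent, then $v$ and $v'$ are supported in the same $S_a$.
\end{lemma}

\begin{IEEEproof}
Allow complex weights and use (D1). For fixed $(\lambda,v)$, the condition $vW=\lambda v$ consists of the linear equations
\begin{equation}\label{col}
\sum_iv_iw_{ik}=\lambda v_k,\qquad k=1,\dots,N,
\end{equation}
in disjoint groups of weights. Fix the support $S$ of $v$. Up to the scaling of $v$, the pair $(\lambda,v)$ has $|S|$ parameters.

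(a) For $k\in S$, equation (\ref{col}) is nontrivial because it contains $w_{kk}$. If an edge enters $S$ from some $k\notin S$, there is one more nontrivial equation. The matrices $W$ with such an eigenvector then form a set of dimension at most $|S|+(q-|S|-1)<q$. Discard these sets. Every remaining support contains all ancestors of its nodes, and hence a driver.

(b) Let $S,S'$ be the supports, and $\lambda\ne\mu$ the eigenvalues. By (a), $vD$ and $v'D$ are nonzero and proportional, so $S$ and $S'$ contain the same drivers. If they contain only one driver $a$, both lie in $S_a$.

Suppose they contain two drivers $a,b$. The relation $v_av'_b=v_bv'_a$ leaves at most $|S|+|S'|-1$ parameters for $(\lambda,\mu,v,v')$, up to scaling. A node $k$ in exactly one support gives at least one nontrivial equation. A node $k\in S\cap S'$ gives two equations, which are independent or inconsistent. Indeed, if one were a multiple of the other, the coefficient of $w_{kk}$ would fix the factor as $v'_k/v_k$, and the right sides would give $\lambda=\mu$. Each fiber thus has dimension at most $q-|S|-|S'|$. These matrices $W$ form a set of dimension less than $q$ and can be discarded as well.
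\end{IEEEproof}

\begin{theorem}\label{t2}
Assume (G) and $N>d\rank B$. For almost every $W\in\cW$,
\begin{equation}\label{main}
\cP=\cP_0\ \cup\bigcup_{\lambda\in\sigma(W)\cap\R}\cP(\lambda)\ \cup\bigcup_{\{\lambda,\mu\}\ \mathrm{critical}}\cP(\lambda,\mu).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $W$ satisfy Lemmas \ref{l2} and \ref{l3}, and let $v_\lambda$ be an eigenvector for $\lambda\in\sigma(W)$. As $W$ is diagonalizable, the eigenvectors of $\Phi_s$ for $z$ are the nonzero sums $\eta=\sum_\lambda v_\lambda\otimes\xi_\lambda$ with $\xi_\lambda E_\lambda=z\xi_\lambda$. They satisfy
\begin{equation}\label{sum}
\eta\Psi_s=\sum_\lambda(v_\lambda D)\otimes(\xi_\lambda\cB).
\end{equation}
If $v_\lambda$ is supported in $S_a$, scale it so that its $a$th entry is $1$. This is possible by Lemma \ref{l3}(a). Then $v_\lambda D=v_\mu D\neq 0$ for every critical pair.

\emph{The right side lies in $\cP$.} Sums with one or two terms in (\ref{sum}) show that $\cP(\lambda)\subset\cP$ for every $\lambda\in\sigma(W)$, and that $\cP(\lambda,\mu)\subset\cP$ for every critical pair. Let $h\in\cP_0$. If there is a nonzero invariant mode, Lemma \ref{l1} gives $h\in\cP$. Otherwise $h\in\cP(\lambda)$ for all $\lambda\notin X(h)$. Since $N\ge2$, Lemma \ref{l2}(a) provides such a $\lambda$ in $\sigma(W)$.

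\emph{$\cP$ lies in the right side.} Let $h\in\cP\setminus\cP_0$, and let $\eta$ be an eigenvector for some $z\ne0$ with $\eta\Psi_s=0$. The mode $z$ is not invariant. By Lemma \ref{l2}(b), $\eta$ has one nonzero term, or two with indices $\lambda,\mu$ that are both real or conjugate.

Suppose there is one term, or that $v_\lambda D$ and $v_\mu D$ are independent. Then (\ref{sum}) forces $\xi_\lambda\cB=0$, so $h\in\cP(\lambda)$. As $h\notin\cP_0$, this implies $\lambda\in X(h)$, and $\lambda$ is real by Lemma \ref{l2}(a).

In the remaining case, $\{\lambda,\mu\}$ is critical by Lemma \ref{l3}(b). Then (\ref{sum}) gives $\xi_\lambda\cB+\xi_\mu\cB=0$, so $h\in\cP(\lambda,\mu)$.
\end{IEEEproof}

\begin{remark}
The exceptional set of weights in Theorem \ref{t2} does not depend on $h$. A structural controllability result such as those of \cite{zhang} gives one null set for each fixed node system, hence one for each $h$. The union of these uncountably many sets can be all of $\cW$, as Example \ref{e2} shows. Theorem \ref{t2} also reduces condition (3) of \cite[Theorem 2]{yang}, which involves up to $N$ subsystems at once, to critical pairs.
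\end{remark}

The graphs for which the last term of (\ref{main}) can always be omitted are characterized next.

\begin{corollary}\label{c1}
Assume (G) and $N>d\rank B$. If $|S_a|\le1$ for every driver $a$, then for almost every $W\in\cW$,
\begin{equation}\label{two}
\cP=\cP_0\cup\bigcup_{\lambda\in\sigma(W)\cap\R}\cP(\lambda).
\end{equation}
This applies to every strongly connected graph with all self-rings and $d\ge2$. Conversely, if some $|S_a|\ge2$, there is a node system with $n=2$ and $p=1$ for which (\ref{two}) fails on a nonempty open subset of $\cW$.
\end{corollary}

\begin{IEEEproof}
If all $|S_a|\le1$, there are no critical pairs. For the converse, take $A=\diag\{0,1\}$, $H=C=I_2$ and $B=[1,1]^\top$. Then $\cB=[h,e^h-1]^\top$ and
$$E_\lambda=\diag\{1+h\lambda,\ 1+(e^h-1)(1+\lambda)\}.$$
There is no invariant mode. For $\lambda>0$ the diagonal entries differ, so $\cP(\lambda)=\emptyset$. Hence $\cP_0=\emptyset$.

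For $W$ near $\diag\{2,4,\dots,2N\}$, all eigenvalues are positive, and the right side of (\ref{two}) is empty. However, $W_a$ has eigenvalues with $\lambda>1+\mu$. Some $h>0$ solves $(e^h-1)/h=\lambda/(1+\mu)$. At this period $E_\lambda$ and $E_\mu$ share the eigenvalue $1+h\lambda\neq0$. This gives two independent eigenvectors of $\Phi_s$ supported in $S_a$, where only one scalar input acts. Thus $h\in\cP$.
\end{IEEEproof}

\section{Sampled-data Systems with Special Topologies}
\subsection{Chains}
A \emph{real exponential polynomial} is a function $f(h)=c_0e^{Mh}b_0$ with a real square matrix $M$, row $c_0$ and column $b_0$. These functions form a ring that is closed under integration. Write $Z(f)=\{h>0:f(h)=0\}$. The next theorem shows how complicated a pathological set can be, even when $W$ has a single eigenvalue.

\begin{theorem}\label{t3}
(1) For every system (\ref{sys}) there is a real exponential polynomial $f$ with $\cP\subset Z(f)$, and with equality if $\Phi_s$ is nonsingular for all $h>0$. If $(\Phi,\Psi)$ is controllable, then $f\not\equiv0$.

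(2) Let $f$ be any real exponential polynomial and $N\ge1$. Take the chain with $w_{ii}=1$, $w_{i,i-1}=-1$ and the single driver $1$. There is a node system for which $\Phi_s$ is nonsingular for all $h>0$ and $\cP=Z(f)$. For this system, $(\Phi,\Psi)$ is controllable if and only if $f(0)\ne0$.
\end{theorem}

\begin{IEEEproof}
(1) Take $f=\det(\mathcal C\mathcal C^\top)$, with $\mathcal C$ as in (\ref{kal}) for the pair (\ref{sys}). Then $Z(f)$ is the set of periods at which (\ref{sys}) is not reachable, which proves the first assertion. Reachability of (\ref{sys}) is equivalent to that of $((\Phi_s-I)/h,\Psi_s/h)$. This pair tends to $(\Phi,\Psi)$ as $h\to0$, which proves the second.

(2) Choose $\rho$ so that $M-\rho I$ is Hurwitz, and put
$$A_0=\begin{bmatrix}M-\rho I&I\\0&M-\rho I\end{bmatrix},\quad b=\begin{bmatrix}0\\b_0\end{bmatrix},$$
and $c=[c_0,0]A_0$. Both $A_0$ and $\Gamma_0=\int_0^he^{A_0\tau}d\tau$ are nonsingular. Since $A_0\Gamma_0=e^{A_0h}-I$,
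\begin{equation}\label{cb}
c\Gamma_0b=he^{-\rho h}f(h),\qquad cb=f(0).
\end{equation}
Let $k$ be the order of $A_0$. With state blocks of sizes $k,k,1$, take $A=\diag\{A_0,0,0\}$, $C=I$, and
$$H=\begin{bmatrix}-A_0&0&0\\0&I&0\\c&0&1\end{bmatrix},\qquad B=\begin{bmatrix}I&b\\I&0\\0&0\end{bmatrix}.$$
Then $\Gamma=\diag\{\Gamma_0,hI,h\}$. By (\ref{El}), $E_1=I+h\Pi$, where $\Pi=A+H$ is idempotent. So $\sigma(\Phi_s)=\{1,1+h\}$. Bases of the left and right eigenspaces of $E_1$ for these two eigenvalues are
$$U_0=[I,0,0],\qquad V_0=[I,0,-c^\top]^\top,$$
$$U_1=\begin{bmatrix}0&I&0\\c&0&1\end{bmatrix},\qquad V_1=\begin{bmatrix}0&I&0\\0&0&1\end{bmatrix}^\top.$$
The matrices $U_0\cH V_0=-\Gamma_0A_0$ and $U_1\cH V_1=hI$ are nonsingular.

Let $[\eta_1,\dots,\eta_N]$ be an eigenvector of $\Phi_s$ for $z=1+jh$, $j\in\{0,1\}$, and let $\eta_i$ be its last nonzero block. Then $\eta_i$ lies in the row space of $U_j$. If $i\ge2$, the equation $\eta_{i-1}(E_1-zI)=\eta_i\cH$ gives $\eta_i\cH V_j=0$, a contradiction. So $i=1$, and (\ref{sys}) is controllable exactly when both
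$$U_0\cB=[\Gamma_0,\Gamma_0b],\qquad U_1\cB=\begin{bmatrix}hI&0\\c\Gamma_0&c\Gamma_0b\end{bmatrix}$$
have full row rank. By (\ref{cb}), this means $f(h)\ne0$.

The same computation with $(\Pi,H,B)$ in place of $(E_1,\cH,\cB)$ shows that $(\Phi,\Psi)$ is controllable exactly when $cb\ne0$.
\end{IEEEproof}

\begin{remark}
The construction preserves rational data. Hence deciding whether a controllable network has a pathological period is at least as hard as the continuous Skolem problem with rational data \cite{bell}, which asks whether $f$ vanishes somewhere on $[0,\infty)$. Also, $f(h)=h$ gives an uncontrollable network that becomes controllable at every sampling period, which is impossible for a single LTI system.
\end{remark}

\subsection{Cycles}
Consider a directed cycle without self-rings, with weight product $\bar w\ne0$ and one driver. Here $P(t)=t^N-\bar w$, and (\ref{test}) becomes
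$$\rank\,[\,(I+\kappa G)^N-\bar wG^N,\ F\,]=m.$$
The next example shows that, in general, a second driver and a non-real spectrum are both needed to obtain $\cP=\cP_0$. It also gives explicit cycles that attain this equality.

\begin{example}\label{e2}
Take the node system of \cite[Example 6]{yang},
$$A=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad H=C=I_2.$$
Put $\alpha=1+\mathrm i$ and $\gamma=(e^{\alpha h}-1)/\alpha\ne0$. Let $u$ be an eigenvector of $A$ for $\alpha$; then $u\cB\ne0$. The matrix $E_\lambda$ has eigenvectors $u,\bar u$ with eigenvalues
$$1+\gamma(\alpha+\lambda),\qquad 1+\bar\gamma(\bar\alpha+\lambda).$$
For non-real $\lambda$ these differ, because $|\alpha+\lambda|\ne|\bar\alpha+\lambda|$. Hence $\cP(\lambda)=\emptyset$ for such $\lambda$, and $\cP_0=\emptyset$.

\emph{Every topology with one driver or with a real eigenvalue has infinitely many pathological periods.} Let $vW=\lambda v$, $v\neq0$, with $\lambda$ and $v$ real in the second case. As $h\to\infty$, both $|\gamma|$ and the argument of $\gamma$ tend to infinity. So $z=1+\gamma(\alpha+\lambda)$ is real and nonzero for arbitrarily large $h$. Then $v\otimes u$ and $\bar v\otimes\bar u$ are independent eigenvectors for $z$, and their products with $\Psi_s$ are dependent in either case.

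In particular, the three-node cycle of \cite[Example 6]{yang} is controllable at $h=\pi$, but $\lambda=1$ makes it uncontrollable at the root $h\approx3.47$ of $e^h(3\sin h-\cos h)+1=0$.

\emph{Some cycles have no pathological period.} Let $N\equiv2\pmod4$, $w_{i,i-1}=1$ and $w_{1N}=-1$, with drivers $1$ and $2$. The eigenvalues satisfy $\lambda^N=-1$, so they are non-real, and $v_\lambda D=[1,\lambda]$. For distinct eigenvalues, $|\alpha+\lambda|=|\alpha+\mu|$ would require $\lambda\mu=\mathrm i$. This is impossible, since $(\lambda\mu)^N=1$ and $\mathrm i^N=-1$. Thus only conjugate eigenvalues of $W$ can share a mode, and their vectors $v_\lambda D$ are independent. By (\ref{sum}), $\cP=\emptyset$.
\end{example}

\section{Networked Sampled-data Systems with Generic Inner Couplings}
Now let $(A,B)$ and $m$ be given, and let $H$, $C$ and $W$ be design variables. Define $\cP_*$ as the set of $h>0$ for which at least one of the following holds:
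\begin{itemize}
\item $\Gamma$ is singular, that is, $2k\pi\mathrm i/h\in\sigma(A)$ for some integer $k\ne0$;
\item $e^{Ah}$ has an eigenvalue of geometric multiplicity greater than $m$.
\end{itemize}

\begin{theorem}\label{t4}
Let $(A,B)$ be controllable and $N>d\rank B$.

(1) $\cP\supset\cP_*$ for all $H$, $C$ and $W$.

(2) $\cP_0=\cP_*$ for almost every $(H,C)$.

(3) Fix $(H,C)$ as in (2). Assume (G) and $|S_a|\le1$ for all drivers. Then $\cP=\cP_*$ for almost every $W\in\cW$ without real eigenvalues. For a directed cycle of even length with all self-rings and any two drivers, the graph assumptions hold, and the matrices without real eigenvalues form a nonempty open subset of $\cW$.
\end{theorem}

\begin{IEEEproof}
(1) If $u\Gamma=0$ with $u\neq0$, then $uE_\lambda=u$ for all $\lambda$ by (\ref{El}). If $zI-E$ has nullity greater than $m$, then $z\neq0$, and $zI-E_\lambda$ is always singular because $\rank\cH\le m$. In both cases there is a nonzero invariant mode. So $\cP_*\subset\cP_0$, and $\cP_*\subset\cP$ by Lemma \ref{l1}.

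(2) Both ways of belonging to $\cP_0$ must be excluded for all $h\notin\cP_*$.

\emph{Invariant modes.} For nonempty $J\subset\sigma(A)$, let the rows of $U_J$ and the columns of $V_J$ be bases of the sums of the corresponding left and right eigenspaces. Let $g_J$ be their common dimension. If $g_J\le m$, then $\det(U_JHCV_J)$ is a nonzero polynomial in $(H,C)$. Discard the zero sets of these finitely many polynomials.

Let $h\notin\cP_*$, $z\in\sigma(E)$ and $J=\{s\in\sigma(A):e^{sh}=z\}$. On the generalized eigenspace of $s\in J$, the matrix $E-zI$ is $A-sI$ times a commuting invertible factor. So $U_J$ and $V_J$ span the left and right kernels of $zI-E$, and $g_J\le m$.

Reduce $zI-E$ to $\diag\{I,0\}$ by row and column operations. This shows that the coefficient of $\lambda^{g_J}$ in $\det(zI-E_\lambda)$ is a nonzero multiple of $\det(U_J\Gamma HCV_J)$. As $U_J\Gamma=TU_J$ with $T$ nonsingular, the coefficient is nonzero. Hence $z$ is not invariant.

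\emph{Controllability for $\lambda\notin X(h)$.} It suffices that $(E_\lambda,\cB)$ be reachable for one $\lambda$. By Section II-B, $\lambda=0$ works for all but countably many $h$. Fix one of the remaining periods outside $\cP_*$. It is enough to show that $\lambda=1$ works for almost every $(H,C)$. Failure of reachability is an algebraic condition, so one complex example suffices.

All geometric multiplicities of $E$ are at most $m$, and $\Gamma$ is invertible. So $H$ can be chosen with $(E,\Gamma H)$ reachable. If $(E+\Gamma HC,\cB)$ is not reachable, there are $z$ and $\xi\ne0$ with
$$\xi\cB=0,\qquad \xi(zI-E)=(\xi\Gamma H)C.$$
Here $\xi\Gamma H\ne0$ by the choice of $H$. For fixed $(z,\xi)$, the second equation therefore imposes $n$ independent conditions on $C$. Since $\cB\ne0$, the pair $(z,\xi)$ has at most $n-1$ parameters up to scaling. By (D1), some $C$ gives a reachable pair.

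(3) The equality follows from (2) and Corollary \ref{c1}. The cycle is strongly connected, so every $S_a$ is empty. With zero self-ring weights and $\bar w=-1$, its eigenvalues satisfy $\lambda^N=-1$ and are non-real for even $N$. This property persists under small perturbations.
\end{IEEEproof}

\begin{remark}
Theorem \ref{t4} turns the observation in \cite[Remark 6]{yang} into an exact statement for $N>d\rank B$. For example, if $m=n$ and $A$ has no nonzero imaginary eigenvalue, then $\cP_*$ is empty, and the designed network is controllable at every sampling period.
\end{remark}

\section{Networked Multi-rate Sampled-data Systems}
Two multi-rate patterns with an integer ratio $l$ are considered in \cite{yang}. In the transmission multi-rate (TMS) pattern, the transmission period is $h$ and the control period is $lh$. The resulting pair is
$$\tilde\Phi=\Phi_s^l,\qquad \tilde\Psi=\sum_{j=0}^{l-1}\Phi_s^j\Psi_s.$$
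For this pattern, put $\tilde E_\lambda=E_\lambda^l$ and $\tilde\cB_\lambda=\sum_{j=0}^{l-1}E_\lambda^j\cB$.

In the control multi-rate (CMS) pattern, the two periods are exchanged. Up to the order of the inputs,
$$\tilde\Phi=\Phi_s(lh),\qquad\tilde\Psi=D\otimes[E^{l-1}\cB,\dots,E\cB,\cB].$$
For this pattern, put $\tilde E_\lambda=E_\lambda(lh)$ and $\tilde\cB_\lambda=[E^{l-1}\cB,\dots,\cB]$.

In either case, define $\cP$ from $(\tilde\Phi,\tilde\Psi)$. Define the invariant modes and the sets $\cP_0$, $\cP(\lambda)$ and $\cP(\lambda,\mu)$ from $(\tilde E_\lambda,\tilde\cB_\lambda)$. The two input blocks used for $\cP(\lambda,\mu)$ are now $\tilde\cB_\lambda$ and $\tilde\cB_\mu$.

\begin{corollary}
Assume (G). Formula (\ref{main}) holds for almost every $W\in\cW$ in the TMS pattern if $N>d\rank B$, and in the CMS pattern if $N>dl\rank B$.
\end{corollary}

\begin{IEEEproof}
Lemma \ref{l2} uses only that the subsystem matrices are polynomial in $\lambda$ and analytic in $h$. Lemma \ref{l3} concerns $W$ alone. If $vW=\lambda v$, then
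$$(v\otimes I)\tilde\Phi=\tilde E_\lambda(v\otimes I),\qquad(v\otimes I)\tilde\Psi=(vD)\otimes\tilde\cB_\lambda,$$
so (\ref{sum}) holds with $\tilde\cB_\lambda$ in place of $\cB$. For diagonalizable $W$, an invariant mode has at least $N$ independent eigenvectors, while $\rank\tilde\Psi<N$. This replaces Lemma \ref{l1}, and the proof of Theorem \ref{t2} applies.
\end{IEEEproof}

\section{Conclusion}
Controllability of a sampled network of identical nodes has been reduced to rank tests whose size is bounded by the node dimensions and the number of drivers. Under (G) and $N>d\rank B$, the whole pathological set has been determined for almost all weights. For controllable nodes, this identifies the smallest pathological set that a design with $N>d\rank B$ can achieve. Chains with self-rings show that any positive zero set of a real exponential polynomial can occur. Formula (\ref{main}) is not claimed for graphs without self-rings, for constrained weights such as Laplacians, or for heterogeneous nodes. These cases remain to be studied.

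\end{document}
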